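\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\diag}{diag}
\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}[prop]{Corollary}
\newtheorem{remark}{Remark}[section]
\newtheorem{lem}{Lemma}
\allowdisplaybreaks

\begin{document}

\title{\bf How Much Can Other Assets Improve a Volatility Forecast? Sharp Rates for Multivariate Fractional Brownian Motion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The forecast of one component of a discretely observed multivariate fractional Brownian motion (mfBm) can be improved by adding correlated components with other Hurst exponents. We determine how far this improvement can go. Let $H$ be the Hurst exponent of the target and $S$ the sum of the distinct Hurst exponents in the panel. Over all correlation and asymmetry parameters, the smallest mean squared error of a one-step forecast from a long history is of order $(1+S)^{-H}$. We also find the exact order of the smallest error jointly in the number $d$ of assets, their idiosyncratic share of variance and the forecast horizon. Time-reversible models attain these rates, so lead-lag effects can only improve constants. In a factor model with dispersed Hurst exponents, the whole common component of future volatility becomes predictable as $d\to\infty$. At a fixed horizon, the rate is exactly $(\log d)^{-H}$.
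\end{abstract}

\section{Introduction}\label{sec:1}

Fractional Brownian motion (fBm) with a small Hurst exponent has been a standard model for log volatility since \citet{GJR}. Its prediction theory is well understood in one dimension, where \citet{GN} and \citet{NP} give the optimal forecast from a continuous record. Volatilities of different assets move together, however, and they are observed for large panels. This has led to multivariate rough volatility models \citep{BYZ,DGP}, built on the multivariate fBm (mfBm) of \citet{ACLP}.

\citet{BYZ} discovered that correlation alone has no forecasting value in a time-reversible mfBm. Other assets help only if their Hurst exponents differ. They then ask how the gain depends on the dimension. Their Proposition 4.3 treats one observation time, equal correlations and a single Hurst exponent for all added assets. In that case the mean squared forecast error (MSFE) levels off at a positive value. Longer histories with unequal exponents are examined by simulation and on data. The general question remained open:
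\begin{align}\label{Q}
\notag&\text{By how much can the discretely observed history of $d$ assets reduce the forecast}\\
&\text{error for one of them, and which features of the panel set the limit?}\tag{{\bf Q}}
\end{align}

We answer \eqref{Q} with upper and lower bounds that match up to constants. Let $H$ be the Hurst exponent of the target, and let $R_h$ be the ratio of the multivariate to the univariate MSFE at horizon $h$, both for a long history. Among all $d$-dimensional mfBms in which at least a share $\eps$ of the variance of every asset is idiosyncratic,
\begin{equation}\label{main}
\inf R_h-\eps\;\asymp\;\big\{\min(\ell,\Lambda)\,\min(d+\ell,\Lambda)\big\}^{-H},\qquad \ell=\log(eh),\quad\Lambda=\log(ed/\eps).
\end{equation}
The lower bound allows arbitrary Hurst exponents, correlations and asymmetries. The upper bound is attained without any asymmetry.

Two further results describe given panels. First, for prescribed Hurst exponents, the relevant size of the panel is the sum $S$ of the distinct exponents. The best one-step ratio is of order $(1+S)^{-H}$. The risk therefore stays away from zero for all correlation structures if and only if $S$ stays bounded. Second, consider a factor model with moderate correlations and exponents spread over an interval, however short. Then $R_h$ converges to the idiosyncratic share of the target, and the excess is of exact order $(\log d)^{-H}$. In conventional factor forecasting \citep{SW}, a large panel reveals the present value of the factors. Here it also reveals their future, although no asset leads another.

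The mechanism is as follows. In a time-reversible mfBm, the exponent $H_j$ weights frequency $\omega$ by $|\omega|^{-H_j}$. Linear combinations of many such weights approximate the even function $\cos(h\omega)$, and the identity $e^{ih\omega}=2\cos(h\omega)-e^{-ih\omega}$ turns that approximation into a forecast. The difficulty is to find how many frequencies can be treated in this way when sampling folds them together.

Earlier prediction theory does not give such bounds. For instance, \citet{IKP} obtain sharp results on finite predictors for multivariate long-memory series of fixed dimension with a common memory parameter. The qualitative fact that a pair with a rank-one spectrum can be deterministic goes back to \citet{MW}. It is related to unique continuation for fractional Laplacians, see \citet{GR} for quantitative versions and \citet{FL} for sums of several powers. The condition $S=\infty$ is the M\"untz--Sz\'asz condition for the completeness of exponentials, and our Lemma \ref{lem:muntz} is a form of the classical Blaschke product estimate from that theory \citep{BE}. Lemma \ref{lem:sampling} is an analogue for exponential sums of the bounds of \citet{CR} and \citet{Ra} for polynomials on equispaced nodes. We also use Hermite's interpolation integral \citep{Wa} and a kernel with Gaussian damping, as in \citet{Qi}. The main new tool is the function of two complex variables constructed in Lemma \ref{lem:W}, which makes the approximation compatible with a causal filter on the sampling grid.

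Section \ref{sec:2} describes the model and the forecast risk. Section \ref{sec:3} states the results and Section \ref{sec:4} concludes. Proofs are collected in the Appendix. We write $x\wedge y=\min(x,y)$ and $x_\pm=\max(\pm x,0)$, $\one$ for a vector of ones, and $\succeq$ for the order of Hermitian matrices. The relation $x\asymp y$ means $cy\le x\le Cy$. Unless stated otherwise, the positive constants $c,C$ depend only on $H$ and on a fixed number $\bar\eps<1$.

\section{Model, Coherence Structure and Forecast Risk}\label{sec:2}

An mfBm $B=(B^{(1)},\ldots,B^{(d)})^\top$ is a centered Gaussian process with stationary increments whose components are jointly self-similar with exponents $H_1,\ldots,H_d\in(0,1)$. Its other parameters are the scales $\sigma_j$, the correlations $\rho_{jk}$ and the asymmetries $\eta_{jk}$. The target is $B^{(1)}$, and $H=H_1$ throughout. Neither the scales nor the sampling interval affect ratios of MSFEs, so we set them equal to one.

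We use the spectral description of \citet{DP} and \citet[Theorem 7, Propositions 5, 6 and 9]{ACLP}. Put $\kappa_j^2=\Gamma(2H_j+1)\sin(\pi H_j)/(2\pi)$. Take finitely many coefficients $c_{jn}$ with $\sum_nc_{jn}=0$ for each $j$, and let $r_j(\omega)=\sum_nc_{jn}e^{in\omega}$. Then
\begin{equation}\label{spec}
\E\Big|\sum_{j,n}c_{jn}B^{(j)}_n\Big|^2=\V_\Omega(r):=\int_\R\sum_{j,k}\Omega_{jk}(\omega)\,\kappa_j\kappa_k\,r_j(\omega)\overline{r_k(\omega)}\,|\omega|^{-H_j-H_k-1}\,d\omega ,
\end{equation}
where $\Omega(\omega)=\Omega$ for $\omega>0$ and $\Omega(\omega)=\overline\Omega$ for $\omega<0$. The \emph{coherence matrix} $\Omega$ is Hermitian with unit diagonal. Its real part is
\[
\re\Omega_{jk}=\frac{\rho_{jk}}{\rho_{max}(H_j,H_k)},\qquad \rho_{max}(H_j,H_k)=\frac{2\pi\kappa_j\kappa_k}{\Gamma(H_j+H_k+1)\sin(\pi(H_j+H_k)/2)},
\]
and its imaginary part encodes the asymmetries. The process exists if and only if $\Omega\succeq0$. It is time-reversible if and only if $\Omega$ is real.

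The inequality $\Omega\succeq\diag(\eps_1,\ldots,\eps_d)$ says that $B$ is distributed as the sum of an mfBm and of $d$ independent fBms, the $j$th of which carries a share $\eps_j$ of the variance of $B^{(j)}$. We call the $\eps_j$ \emph{idiosyncratic shares}.

The optimal forecast of $B^{(1)}_{t+h}$ from $B_1,\ldots,B_t$ is linear. Since $B_0=0$ and the increments are stationary, its MSFE is the minimum of $\V_\Omega(r)$ over the filters
\begin{equation}\label{filters}
r_1(\omega)=e^{ih\omega}-1-g_1(e^{-i\omega}),\qquad r_j(\omega)=-g_j(e^{-i\omega}),\quad j\ge2,
\end{equation}
where the $g_j$ are polynomials of degree at most $t$ with $g_j(1)=0$. As $t\to\infty$, the MSFE decreases to a limit $V_h=V_h(\Omega)$. Let $U_h$ be the same limit for $d=1$. It satisfies $U_h\asymp h^{2H}$ by Lemma \ref{lem:uni}. We study the relative risk
\[
R_h=V_h/U_h\in[0,1],\qquad h=1,2,\ldots
\]
Lower bounds for $V_h$ hold for every finite window $t$. Upper bounds concern long windows.

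The best time-reversible correlation structure can be identified exactly.

\begin{prop}\label{prop:ext}
Fix $H_1,\ldots,H_d$. For every window and horizon, the MSFE is minimized among time-reversible mfBms by $\Omega=\one\one^\top$, that is, by $\rho_{jk}=\rho_{max}(H_j,H_k)$ for all pairs.
\end{prop}

We call this model the \emph{maximally correlated panel}.

\section{Limits of the Optimal Forecast}\label{sec:3}

Let $S$ be the sum of the distinct values among $H_1,\ldots,H_d$. With $\ell$ and $\Lambda$ as in \eqref{main}, and $\Lambda=\infty$ for $\eps=0$, define
\[
\Psi(x)=(\ell\wedge\Lambda)\,\big((x+\ell)\wedge\Lambda\big),\qquad x>0 .
\]

\subsection{Optimal rate in dimension, idiosyncratic share and horizon}

The first result holds for every mfBm, since $\eps_1=\eps=0$ is allowed.

\begin{theo}\label{th:lower}
Consider an mfBm with $\Omega\succeq\diag(\eps_1,\eps,\ldots,\eps)$, where $0\le\eps_1\le\bar\eps$ and $0\le\eps\le1$. For all $h\ge1$,
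\[
R_h\ge\eps_1+c\,\Psi(S)^{-H}.
\]
\end{theo}

The constant does not depend on the dimension, the other Hurst exponents or $\Omega$. The next theorem shows that the bound has the right order in all regimes.

\begin{theo}\label{th:main}
Let $d\ge2$, $0\le\eps\le\bar\eps$ and $h\ge1$. Let $R_h^*(d,\eps)$ be the infimum of $R_h$ over all $d$-dimensional mfBms with $H_1=H$ and $\Omega\succeq\eps I$. Then
\[
R_h^*(d,\eps)-\eps\asymp\Psi(d)^{-H}.
\]
The upper bound is attained by a time-reversible mfBm with $\Omega=(1-\eps)\one\one^\top+\eps I$.
\end{theo}

Table \ref{tab} lists the regimes. Since $U_h\asymp h^{2H}$, the best panel acts on the common component as if the horizon were divided by $\sqrt{\Psi(d)}$. For $h=1$, this factor is of order $\sqrt d$ without idiosyncratic noise and of order $\sqrt{\log d}$ for any fixed positive share.

\begin{table}[ht]
\centering
\caption{Order of $R_h^*(d,\eps)-\eps$.}\label{tab}
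\medskip
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{c|cc}
\hline\hline
 & $\ell\le d\wedge\Lambda$ & $\ell>d\wedge\Lambda$\\ \hline
$\Lambda\le d$ & $(\Lambda\ell)^{-H}$ & $\Lambda^{-2H}$\\
$\Lambda>d$ & $(d\,\ell)^{-H}$ & $(\ell\wedge\Lambda)^{-2H}$\\
\hline\hline
\end{tabular}
\end{table}

\begin{remark}
Asymmetry may help in a particular model. Theorem \ref{th:main} shows that it cannot improve the order of the best attainable risk.
\end{remark}

\subsection{Optimal rate for given Hurst exponents}

\begin{theo}\label{th:given}
Fix any $H_2,\ldots,H_d\in(0,1)$ and a horizon with $\ell\le1+S$, which includes $h=1$. Then, with the infimum taken over all coherence matrices,
\[
\inf_\Omega R_h\asymp\big\{(1+S)\,\ell\big\}^{-H}.
\]
The maximally correlated panel attains this order.
\end{theo}

No separation of the exponents is required. Letting $d\to\infty$ in Theorems \ref{th:lower} and \ref{th:given} gives a dichotomy.

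\begin{cor}\label{cor:muntz}
Fix $h$ and an infinite sequence of Hurst exponents. If its distinct values have a finite sum, then $R_h$ is bounded away from zero, uniformly in $d$ and $\Omega$. If the sum is infinite, then $R_h\to0$ as $d\to\infty$ in the maximally correlated panel.
\end{cor}

\begin{remark}
The panel in \citet[Proposition 4.3]{BYZ} has two distinct exponents, so $S<2$. Its positive limiting risk thus persists with arbitrarily long histories and arbitrary correlations and asymmetries. By Corollary \ref{cor:muntz}, it is not a general property of mfBm.
\end{remark}

For two assets, the rate is set by the horizon and by the distance of the correlation from its maximum.

\begin{prop}\label{prop:two}
Consider a bivariate time-reversible fBm with $H_2\ne H$, and put $\eps=1-|\rho_{12}|/\rho_{max}(H,H_2)$. With constants that depend only on $H$ and $H_2$,
\[
R_h\asymp\big\{\ell\wedge\log(e/\eps)\big\}^{-2H}.
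\]
\end{prop}

Taking the sampling interval $1/h$ and letting $h\to\infty$, we see that a continuous record of the infinite past determines the future exactly when $|\rho_{12}|=\rho_{max}$.

\subsection{Optimal rate in factor models}

The maximally correlated panel is an extreme case. We now consider panels with moderate correlations. A \emph{factor mfBm} has loadings $b_j$ in a fixed Euclidean space, with $|b_j|\le1$, and
\[
\Omega_{jk}=b_j^\top b_k,\qquad j\ne k .
\]
It is time-reversible, and asset $j$ has the idiosyncratic share $1-|b_j|^2$.

\begin{theo}\label{th:factor}
Fix $b_1\ne0$. Let $(H_j)_{j\ge2}$ and $(b_j)_{j\ge2}$ be two independent i.i.d.\ sequences. Assume that $H_2$ has a density that is bounded away from zero on some interval, that $\E[b_2b_2^\top]$ is invertible, and that $|b_2|\le\bar b$ for a constant $\bar b<1$. Then, for almost every realization of the parameters, all large $d$ and all $h\ge1$, the factor mfBm formed by the first $d$ assets satisfies
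\[
R_h-\big(1-|b_1|^2\big)\asymp\big\{(\ell\wedge\log d)\,\log d\big\}^{-H}.
\]
The constants depend only on $H$, $b_1$ and the two distributions.
\end{theo}

\begin{remark}
If all exponents coincide, then $R_h=1$ for every $d$ \citep[Appendix B]{BYZ}. An arbitrarily small dispersion changes the limit to $1-|b_1|^2$. For rough volatility the convergence is very slow. Halving $(\log d)^{-H}$ requires replacing $d$ by $d^{2^{1/H}}$, which is $d^{32}$ for $H=0.2$. The rate improves with the horizon, in qualitative agreement with the empirical gains in \citet[Section 5]{BYZ}.
\end{remark}

\section{Conclusion}\label{sec:4}

The best forecast that a cross-section of fractional volatilities can deliver is governed by three quantities: the sum of the distinct Hurst exponents, the logarithm of the number of assets relative to their idiosyncratic share, and the logarithm of the horizon. Heterogeneous roughness can make the whole common component predictable, but only at a logarithmic rate once assets carry idiosyncratic noise.

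The results concern orders of magnitude, and they treat the model and its parameters as known. Three problems remain: (1) finding the exact constants; (2) finding the shortest window for which the upper bounds hold; (3) accounting for estimation error. The last point matters because the filters constructed below can have large coefficients. The lower bounds apply to every forecast, including those based on estimated parameters.

\newpage
\appendix
\begin{center}\textbf{\Large Appendix}\end{center}

\section{Preliminary Results}

We write $z=e^{-i\omega}$ on the unit circle, $\mathcal H^\infty$ for the bounded holomorphic functions on the unit disc, and
\[
[r]_s^2=\int_\R|r(\omega)|^2|\omega|^{-2s-1}d\omega .
\]
Roots, powers and logarithms are principal branches. Complex coefficients may be allowed in \eqref{filters}, because taking the real part of a forecast does not increase its error.

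Call $r$ \emph{admissible} if $r_1=z^{-h}-g_1(z)$ and $r_j=-g_j(z)$ for $j\ge2$, where $g_j\in\mathcal H^\infty$ and $[r_j]_{H_j}<\infty$ for all $j$. Then
\begin{equation}\label{adm}
V_h(\Omega)\le\V_\Omega(r)\quad\text{for every admissible }r.
\end{equation}
To see this, let $0<\tau<1$ and put
\begin{equation}\label{G}
G_\tau(z)=\frac{1-z^h}{1-(1-\tau)z^h},\qquad\text{so that}\qquad|G_\tau(e^{-i\omega})|\le\frac2{2-\tau}\wedge\frac{h|\omega|}\tau .
\end{equation}
We have $G_\tau r_1=z^{-h}-1-G_\tau(g_1-1+\tau)$. Hence $G_\tau r$ has the form \eqref{filters} with functions $(1-z)\tilde g_j$, $\tilde g_j\in\mathcal H^\infty$, in place of polynomials. The Fej\'er means of $\tilde g_j$ are polynomials that converge boundedly almost everywhere. Dominated convergence, first along these means and then as $\tau\to0$, gives \eqref{adm}.

Discarding the last observation gives $V_h\le V_{h+1}$. Keeping only every $P$th observation and using self-similarity gives $V_{Ph}\le P^{2H}V_h$.

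\begin{lem}\label{lem:uni}
Put $U_\infty=\pi\kappa_1^2/\{H\Gamma(H+1/2)^2\}$.
\begin{enumerate}
\item[(i)] $U_\infty\le h^{-2H}U_h\le1\wedge U_\infty(1+Ch^{-c})$.
\item[(ii)] There is $g^\circ\in\mathcal H^\infty$ with $|g^\circ|\le Ch^{3/2}$ such that $r^\circ=z^{-h}-g^\circ(z)$ satisfies $\kappa_1^2[r^\circ]_H^2\le U_h$.
\end{enumerate}
\end{lem}

\begin{proof}
(i) In the moving average representation of \citet{MVN}, the part of $B^{(1)}_h$ that is driven by the noise on $(0,h]$ is independent of the past and has variance $U_\infty h^{2H}$. This is the lower bound. Forecasting by the last observation gives $U_h\le h^{2H}$.

Let $\theta_j$ be the Taylor coefficients of $(1-z)^{-H-1/2}$ and $\Theta_h=\sum_{j<h}\theta_jz^j$. The filter $r=z^{-h}(1-z)^{H+1/2}\Theta_h$ is admissible. On $[-\pi,\pi]$ we have $|1-z|^{2H+1}\sum_{k\in\mathbb Z}|\omega+2\pi k|^{-2H-1}\le1+C|1-z|$. Hence
\[
U_h\le\kappa_1^2\int_{-\pi}^\pi|\Theta_h|^2\big(1+C|1-z|\big)\,d\omega .
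\]
Here $\theta_j=j^{H-1/2}(1+O(1/j))/\Gamma(H+1/2)$ and $\theta_j-\theta_{j-1}=O(j^{H-3/2})$. Parseval's identity gives $\kappa_1^2\int|\Theta_h|^2=U_\infty h^{2H}(1+O(h^{-c}))$ and $\int|(1-z)\Theta_h|^2\le C(1+h^{2H-1})$. The Cauchy--Schwarz inequality completes (i).

(ii) Let $\Theta$ be an outer function with $|\Theta|^2=\kappa_1^2\sum_k|\omega+2\pi k|^{-2H-1}$, so that $|1/\Theta|\le C$. Let $\Theta_h$ now be its Taylor polynomial of degree $h-1$. For $r_1$ as in \eqref{filters}, the function $z^hr_1\Theta$ is in the Smirnov class and is square integrable on the circle. It is therefore in the Hardy space, and its first $h$ coefficients are those of $\Theta$. Thus $\int_{-\pi}^\pi|\Theta_h|^2\le U_h$, which also gives $|\Theta_h|\le(hU_h)^{1/2}\le h^{3/2}$. Take $r^\circ=z^{-h}\Theta_h/\Theta$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:ext}}

Write $\Omega=\sum_iv_iv_i^\top$ with real vectors $v_i$, so that $\sum_iv_{i1}^2=1$. If $v_{i1}\ne0$, then $\V_{v_iv_i^\top}(r)=v_{i1}^2\V_{\one\one^\top}(r')$ with $r'_j=r_jv_{ij}/v_{i1}$. The filter $r'$ is again of the form \eqref{filters}, with the same bound on the degree. Summing over $i$ gives $\V_\Omega(r)\ge\min\V_{\one\one^\top}$.\qed

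\section{Proof of the Lower Bound}

Subtract $\eps_1$ from the first diagonal entry of $\Omega$ and call the result $\Omega'$. Since \eqref{spec} is linear in $\Omega$,
\begin{equation}\label{split}
V_h(\Omega)\ge\eps_1U_h+V_h(\Omega').
\end{equation}
Write $\Omega'_{jk}=\langle a_j,a_k\rangle$ with $a_j\in\C^d$, the inner product being linear in its first argument. Then $|a_j|\le1$ and $|a_1|^2\ge1-\bar\eps$. For all complex $c_j$, the assumption gives $\eps\sum_{j\ge2}|c_j|^2\le|\sum_jc_ja_j|^2$. Also $|c_1||a_1|\le|\sum_jc_ja_j|+\sum_{j\ge2}|c_j|$. If $\eps>0$, it follows that
\begin{equation}\label{cond}
\sum_j|c_j|\le Ce^{\Lambda}\Big|\sum_jc_ja_j\Big| .
\end{equation}

Let $\mathcal P$ be the space of functions $p(u)=\sum_jc_je^{-H_ju}a_j$. For $u\in\C$ put
\[
\|p\|_u^2=\int_0^\infty|p(u+v)|^2dv .
\]
The map $u\mapsto p(u+\cdot)$ is entire with values in $L^2(0,\infty)$, so $\log\|p\|_u$ is subharmonic. Set $D=C_0(1+S\wedge\Lambda)$ with a large constant $C_0\ge8$.

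\subsection{Growth and sampling of exponential sums}

\begin{lem}\label{lem:growth}
For all $p\in\mathcal P$,
\begin{align}
\|p\|_u&\le\exp\big(6\sqrt D\,\re\sqrt{-u}\big)\|p\|_0,&&|u|\le D/4,\label{g1}\\
\|p\|_u&\le\exp\big(6\sqrt{D|u|}+2|u|\big)\|p\|_0,&&u\in\C.\label{g2}
\end{align}
\end{lem}

\begin{proof}
We first show that
\begin{equation}\label{g0}
\|p\|_u\le e^{D+2|u|}\|p\|_0 .
\end{equation}
If $\eps>0$, then \eqref{cond} gives $|p(u+v)|\le Ce^{\Lambda+|u|}|p(v)|$. This proves \eqref{g0} when $\Lambda\le S$.

For the other case, let $s_1,\ldots,s_n$ be the distinct exponents, and let $A=-d/du$ act on the span of the $e^{-s_lu}$ in $L^2(0,\infty)$. In a suitable orthonormal basis, $A$ is upper triangular with diagonal $(s_l)$. For $f$ in this span, $2\re\langle Af,f\rangle=|f(0)|^2$. Hence $A+A^*\succeq0$, and $|A_{jk}|\le2\sqrt{s_js_k}$ for $j<k$.

Let $|\zeta|=2$, so that $|\zeta-s_l|\ge1$. Expand $(\zeta-A)^{-1}$ in powers of the strictly triangular part of $A$. For $j<k$, the $(j,k)$ entry is a sum over increasing chains from $j$ to $k$, and its modulus is at most $2\sqrt{s_js_k}\prod_l(1+2s_l)$. Thus $\|(\zeta-A)^{-1}\|\le1+2Se^{2S}\le e^{4S}$. Cauchy's formula gives $\|e^{-uA}\|\le2e^{4S+2|u|}$. Applying this to each coordinate of $p$ proves \eqref{g0} when $S<\Lambda$.

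Now let $\|p\|_0=1$. The function $\zeta\mapsto\log\|p\|_{-\zeta^2}$ is subharmonic on the half-disc $\{|\zeta|<\sqrt D,\ \re\zeta>0\}$. It is at most $0$ on the diameter and at most $3D$ on the arc. The harmonic measure of the arc is
\[
\frac2\pi\arctan\frac{2\sqrt D\,\re\zeta}{D-|\zeta|^2},
\]
which is at most $2\re\zeta/\sqrt D$ for $|\zeta|^2\le D/4$. This proves \eqref{g1}. For $|u|>D/4$ we have $D\le2\sqrt{D|u|}$, so \eqref{g2} follows from \eqref{g0} and \eqref{g1}.
\end{proof}

\begin{lem}\label{lem:sampling}
Let $X=C\sqrt D$ with $C$ large. For $\lambda\in(0,2\pi]$ and $k\ge0$, put $x_k=\lambda+2\pi k$ and $u_k=\log(x_k/X)$. Then, for all $p\in\mathcal P$,
\[
\|p\|_0^2\le16\pi\sum_{k\ge0}|p(u_k)|^2/x_k .
\]
\end{lem}

\begin{proof}
Let $p\ne0$. We first find $v\in[-1,0]$ with
\begin{equation}\label{bern}
\|p'\|_v\le C\sqrt D\,\|p\|_v .
\end{equation}
The function $\psi(u)=\int_{-1}^0\re\sqrt{y-u}\,dy$ is continuous, harmonic off $[-1,\infty)$, zero on $[0,\infty)$ and positive elsewhere. Off the real axis, its gradient has length $|\sqrt{-u}-\sqrt{-1-u}|$. This is at most one because the two roots lie in the same quadrant. Hence $\psi$ is $1$-Lipschitz. On the circle $|u|=2$ we have $\psi(u)\ge c\re\sqrt{-u}$, since both sides are comparable to $|\im u|$ near $u=2$.

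By \eqref{g1}, there is an absolute constant $C'$ such that $\log\|p\|_u-C'\sqrt D\,\psi(u)$ is at most $\log\|p\|_0$ on this circle. The same bound holds on $[0,2]$, with equality at $0$. The function is subharmonic off $[-1,\infty)$, so its maximum over $|u|\le2$ is attained at some $v\in[-1,0]$. Therefore $\|p\|_u\le e^{C'}\|p\|_v$ for $|u-v|\le D^{-1/2}$. Cauchy's estimate gives \eqref{bern}.

Take $X\ge4\pi e$. The intervals $\mathcal J_k=(u_{k-1},u_k]\cap[v,\infty)$, $k\ge1$, cover $[v,\infty)$. If $\mathcal J_k$ is not empty, then $x_k\ge X/e$ and $|\mathcal J_k|\le4\pi/x_k\le4\pi e/X$. Moreover,
\[
\int_{\mathcal J_k}|p|^2\le2|\mathcal J_k|\,|p(u_k)|^2+2|\mathcal J_k|^2\int_{\mathcal J_k}|p'|^2 .
\]
Summing and using \eqref{bern}, we obtain $\|p\|_v^2\le8\pi\sum_k|p(u_k)|^2/x_k+CDX^{-2}\|p\|_v^2$. Choose $X$ so that $CDX^{-2}\le1/2$, and use $\|p\|_0\le\|p\|_v$.
\end{proof}

\subsection{Proof of Theorem \ref{th:lower}}

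Take real polynomials $g_j$ in \eqref{filters}. Then $\V_{\Omega'}(r)=2E^2$, where $E^2=\int_0^\infty|Y(x)|^2dx/x$ and
\[
Y(x)=\kappa_1e^{ihx}x^{-H}a_1-\Phi(x),\qquad\Phi(x)=\kappa_1x^{-H}a_1+\sum_j\phi_j(x)a_j,
\]
with $\phi_j(x)=\kappa_jg_j(e^{-ix})x^{-H_j}$. Let $q_1=\lceil\sqrt{D\ell}+\ell\rceil$ and, if $\eps>0$, let $q_2=\lceil\Lambda\rceil$. We will show that
\begin{equation}\label{goal}
E\ge c\,(h/q)^H\qquad\text{for }q=q_1\text{ and for }q=q_2 .
\end{equation}
This proves the theorem. Indeed, if $\ell<\Lambda$, then $q_1^2\le C\ell(D+\ell)\le C\Psi(S)$. Otherwise $q_2^2\le4\Lambda^2=4\Psi(S)$. It then suffices to use \eqref{split} and $U_h\le h^{2H}$. In proving \eqref{goal}, we may assume that $E\le h^H$.

\medskip\noindent\emph{Step 1: a bound on the imaginary axis.} For $y>0$ put $\mu=|\log(hy/q)|$. We claim that, for both values of $q$,
\begin{equation}\label{ray}
|\Phi(-iy)|\le h^H\exp\{Cq(1+\mu)\}.
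\end{equation}

Let $q=q_1$. Write $\Phi(x)=\sum_{n\ge0}e^{-inx}p_n(\log(x/X))$, a finite sum with $p_n\in\mathcal P$. Write also $\kappa_1x^{-H}a_1=p_*(\log(x/X))$. At the points $x_k=\lambda+2\pi k$ we have $Y(x_k)=p(u_k)$ with $p=e^{ih\lambda}p_*-\sum_ne^{-in\lambda}p_n$. Apply Lemma \ref{lem:sampling} and integrate over $\lambda$. Parseval's identity gives
\[
\sum_n\|p_n\|_0^2\le8E^2\le8h^{2H}.
\]
By the mean value inequality on a unit disc, $|p_n(u)|^2\le\pi^{-1}\int_{-1}^1\|p_n\|^2_{u-1+iv}\,dv$. At $u=\log(y/X)-i\pi/2$ we have $|u|+2\le\mu+C\ell$, because $c\le q_1/X\le C\ell$. Hence \eqref{g2} gives $|p_n(u)|\le e^{Cq_1(1+\mu)}\|p_n\|_0$. Finally, $\sum_ne^{-2ny}\le1+1/y\le1+he^\mu$. The Cauchy--Schwarz inequality yields \eqref{ray}.

Let $q=q_2$. On $(0,\infty)$, the function $\sum_j\phi_ja_j=\kappa_1(e^{ihx}-1)x^{-H}a_1-Y$ has norm at most $2h^H$ in $L^2(dx/x)$. By \eqref{cond}, the norm of $\sum_j|\phi_j|$ is at most $Ce^\Lambda h^H$. Since $g_j(1)=0$, the function $\Xi(x)=x^{-1/2}\sum_j\phi_j(x)a_j$ belongs to the Hardy space of the lower half-plane. Since $|\phi_j(-x)|=|\phi_j(x)|$ for real $x$, its norm is at most $Ce^\Lambda h^H$. Therefore $|\Xi(-iy)|\le Ce^\Lambda h^Hy^{-1/2}$. Together with $y^{-H}\le h^He^\mu$, this yields \eqref{ray}.

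\medskip\noindent\emph{Step 2: a test function.} Take the constant in \eqref{ray} to be an integer, and put $M=Cq$ and $N=M+3$. For $\theta\in(0,1)$, let
\[
\chi(x)=\frac1{(N-1)!}\int_0^{\theta hx}v^{N-1}e^{-v}dv,\qquad T(x)=e^{-ihx}x^{-H}\chi(x).
\]
Then $0\le\chi\le1$ on $(0,\infty)$, and $|\chi(x)|\le(\theta h|x|)^N/N!$ for $\re x\ge0$. Define
\[
I_1=\int_0^\infty x^{-2H}\chi(x)\frac{dx}x,\qquad I_2=\int_0^\infty\langle\Phi(x),a_1\rangle T(x)\frac{dx}x .
\]
By the Cauchy--Schwarz inequality,
\begin{equation}\label{test}
\big|\kappa_1|a_1|^2I_1-I_2\big|=\Big|\int_0^\infty\langle Y(x),a_1\rangle T(x)\frac{dx}x\Big|\le E\sqrt{I_1}.
\end{equation}
If $Z$ has the standard Gamma distribution with shape $N$, Jensen's inequality gives
\[
I_1=\frac{(\theta h)^{2H}}{2H}\E[Z^{-2H}]\ge\frac12(\theta h/N)^{2H}.
\]

Since $1-\chi(x)$ is a polynomial times $e^{-\theta hx}$, the function $e^{-ihx}\chi(x)$ is bounded on the closed fourth quadrant. There $\Phi(x)T(x)$ tends to zero like a power of $|x|$, both at zero and at infinity. We may therefore move the integral $I_2$ to the ray $x=-iy$. By \eqref{ray} and the substitution $v=hy$,
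\begin{align*}
|I_2|&\le h^{2H}\theta^N\frac{e^M}{N!}\int_0^\infty\max(v/q,q/v)^Me^{-v}v^{N-H-1}dv\\
&\le h^{2H}\theta^Ne^M\,\frac{2q^M+q^{-M}(N+M)!}{N!}\le h^{2H}\theta^NC^q .
\end{align*}
The last step uses $q^M/M!\le e^q$ and $(N+M)!/N!\le(N+M)^M\le(Cq)^M$. As $q\le N-2$ and $N\le Cq$, it follows that $|I_2|/I_1\le(C\theta)^q$, with $C$ independent of $\theta$. Fix $\theta$ so that $C\theta\le\kappa_1(1-\bar\eps)/2$, a number below one. Then \eqref{test} gives $E\ge c\sqrt{I_1}\ge c(h/q)^H$, which is \eqref{goal}.\qed

\section{Proof of the Upper Bounds}

We work with the logarithmic frequency $u=\log(|\omega|/m)$, where $m$ is a large integer. Lemmas \ref{lem:smooth} to \ref{lem:F} approximate $\cos(h\omega)-1$ by a function $F(u,z)$ that is holomorphic in the lag variable $z$ and grows slowly in $u$. Lemma \ref{lem:muntz} then allows us to replace $F$ by a combination of the available powers $|\omega|^{-H_j}$. The constants in Lemmas \ref{lem:smooth} to \ref{lem:F} are absolute.

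\subsection{A causal approximation of the cosine}

\begin{lem}\label{lem:smooth}
For $1\le q\le\nu$ there is an entire function $f$ with
\begin{align}
|f(\log x)-(e^{ix}-1)|&\le C\,(1\wedge x/q),&&x>0,\label{f1}\\
|f(u)|&\le\exp\big(C_1\nu+s-\nu s_+^2/2\big),&&|\im u|\le6,\quad s=\re u-\log q.\label{f2}
\end{align}
\end{lem}

\begin{proof}
Define $f_0$ on $\R$ by $f_0(\log x)=(e^{ix}-1)(1-x/q)_+$. It satisfies \eqref{f1}, vanishes for $v\ge\log q$, and obeys $|f_0(v)|\le2\wedge e^v$ and $|f_0'(v)|\le3e^v$. Let $f(u)=\int f_0(v)k(u-v)\,dv$, where
\[
k(v)=c_\nu\,\nu\Big(\frac{\sin\nu v}{\nu v}\Big)^4e^{-\nu v^2},\qquad\int_\R k=1 .
\]
Integrating over $|v|\le1/\nu$ shows that $c_\nu\le C$. Also $\int k(v)|v|e^{|v|}dv\le C/\nu$. For real $u$, it follows that $|f(u)-f_0(u)|\le4\wedge Ce^u/\nu$, which gives \eqref{f1}. For $|y|\le6$ we have $|k(v+iy)|\le e^{C\nu-\nu v^2}$. Hence $|f(u)|\le e^{C\nu}q\int_{-\infty}^0e^{v-\nu(s-v)^2}dv$. For $v\le0$ we have $\nu(s-v)^2\ge\nu s_+^2/2+(s-v)^2/2$, and \eqref{f2} follows.
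\end{proof}

Let $\mathcal Z=\{|z|<2\}\setminus[1,2)$. This open set contains the closed unit disc except for the point $1$. The next function is large on two horizontal lines as $\re u\to-\infty$, but it is small whenever $u$ and $z$ belong to the same low frequency.

\begin{lem}\label{lem:W}
For every integer $m\ge11$ there is a holomorphic function $W$ on $\C\times\mathcal Z$ with
\begin{align}
|W(u,z)|&\le\exp\big\{C_2m(1+\sqrt{|u|})\big\},\label{W1}\\
|W(t\pm6i,z)|&\ge\exp\big\{m\sqrt{t_-}-C_2m(1+t_+)\big\},&&t\in\R,\label{W2}\\
\big|W\big(\log(|\omega|/m),e^{-i\omega}\big)\big|&\le e^{C_2m}\,(1\wedge|\omega|/m),&&\omega\in\R\setminus2\pi\mathbb Z.\label{W3}
\end{align}
\end{lem}

\begin{proof}
Let $T_m(\xi)=\sum_{k\le m}\xi^k/k!$, and let $\xi_1,\ldots,\xi_m$ be the roots of $T_m(\xi)=z$ for $z\in\mathcal Z$. No root lies in $[0,\infty)$, where $T_m\ge1$. No root has $|\xi|\ge4m$, where $|T_m(\xi)|\ge\frac23|\xi|^m/m!>2$. Thus $v_k=\log(-\xi_k/m)$ satisfies $\re v_k<2$ and $|\im v_k|<\pi$. Put
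\[
Q(v,z)=\prod_{k=1}^m\frac{v-v_k}{3-v_k}.
\]
This is a symmetric holomorphic function of the roots, so it is holomorphic on $\C\times\mathcal Z$. Each factor has modulus at most $4+|v|$. If $|\im v|\ge\pi+1$, each factor has modulus at least $(4+|v|)^{-1}$.

Let $z=e^{-i\omega}$, $x=|\omega|$, $\xi=-i\omega$ and $v=\log(-\xi/m)$. We claim that
\begin{equation}\label{Qsmall}
|Q(v,z)|\le(1\wedge10x/m)^m(4+|v|)^m .
\end{equation}
Only the case $x\le m/10$ needs a proof. In this case
\[
\varrho:=\frac{4(3x/2)^{m+1}}{(m+1)!}\le\frac x2\Big(\frac{5x}m\Big)^m\le\frac{1\wedge x}2 .
\]
On the circle $|\xi'-\xi|=\varrho$ we have $|e^{\xi'}-z|\ge\varrho/2$ and $|T_m(\xi')-e^{\xi'}|\le e^{1/2}\varrho/4<\varrho/2$. By Rouch\'e's theorem, some root $\xi_k$ lies within $\varrho$ of $\xi$. Then $|v-v_k|\le2\varrho/x\le(5x/m)^m$, which proves \eqref{Qsmall}.

Now define
\[
W(u,z)=Q(u+i\pi/2,z)\,Q(u-i\pi/2,z)\Big(\frac{\sin\sqrt u}{\sqrt u}\Big)^{4m}.
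\]
The last factor is entire, and $|W|^{1/m}\le(6+|u|)^2e^{4\sqrt{|u|}}$. This gives \eqref{W1}.

For $u=t\pm6i$, the number $|\im\sqrt u|$ is at least $\sqrt{t_-}$ and at least $3/\sqrt{|u|}$. Hence $|\sin\sqrt u|\ge\sinh|\im\sqrt u|\ge c|u|^{-1/2}e^{\sqrt{t_-}}$. Since $6-\pi/2\ge\pi+1$, we obtain $|W|^{1/m}\ge c(6+|u|)^{-6}e^{4\sqrt{t_-}}$. This gives \eqref{W2}.

For $u=\log(|\omega|/m)$ and $z=e^{-i\omega}$, the bound \eqref{Qsmall} applies to one of the two factors $Q$. If $u\ge0$, then $|W|^{1/m}\le(6+u)^2(1\wedge u^{-2})\le C$. If $u<0$, then $|W|^{1/m}\le10e^u(6+|u|)^2e^{4\sqrt{|u|}}\le Ce^{u/2}$. This gives \eqref{W3}.
\end{proof}

\begin{lem}\label{lem:F}
There is $m_0$ such that, for all integers $m\ge m_0$ and $h\ge1$, some holomorphic function $F$ on $\C\times\mathcal Z$ satisfies
\begin{align}
|F(u,z)|&\le\exp\big\{Cm(\sqrt\ell+\sqrt{|u|})\big\},\label{F1}\\
\big|\cos(h\omega)-1-F\big(\log(|\omega|/m),e^{-i\omega}\big)\big|&\le C\Big(1\wedge\frac{h|\omega|}{m\sqrt\ell}\Big),\qquad\omega\in\R\setminus2\pi\mathbb Z.\label{F2}
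\end{align}
\end{lem}

\begin{proof}
Let $L_0$ be a large constant, and set
\[
L=L_0+\log(h/\sqrt\ell),\qquad q=hme^{-L}=e^{-L_0}m\sqrt\ell,\qquad\nu=\frac{m\sqrt L}{5C_1}.
\]
Then $\max(L_0,\ell/2)\le L\le L_0+\ell$. We have $1\le q\le\nu$ once $e^{L_0}\ge10C_1$ and $m\ge e^{L_0}$. With $f$ from Lemma \ref{lem:smooth}, put
\[
\varphi(u)=\tfrac12\Big\{f\big(u+\log(hm)\big)+\overline{f\big(\bar u+\log(hm)\big)}\Big\}.
\]
By \eqref{f1},
\begin{equation}\label{phi}
|\cos(h\omega)-1-\varphi(\log(|\omega|/m))|\le C(1\wedge h|\omega|/q).
\end{equation}

Let $\mathcal G$ be the positively oriented boundary of the strip $|\im\zeta|<6$. For $\zeta=t\pm6i$ and $s=t+L$, the bounds \eqref{f2} and \eqref{W2} give
\[
\log\Big|\frac{\varphi(\zeta)}{W(\zeta,z)}\Big|\le\frac{m\sqrt L}5+s-\frac{\nu s_+^2}2-m\sqrt{t_-}+C_2m(1+t_+).
\]
For large $L_0$, the right side is at most $-C_2m+s-s_+^2/4$. Indeed, if $s\le L/2$, then $t_+=0$ and $\sqrt{t_-}-\sqrt L/5\ge\sqrt L/2\ge2C_2$. If $s>L/2$, then $t_+\le s$ and $\nu s^2/4\ge m\sqrt L/5+C_2m(2+s)$. Consequently, uniformly in $z$,
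\begin{equation}\label{small}
\int_{\mathcal G}\Big|\frac{\varphi(\zeta)}{W(\zeta,z)}\Big|\,|d\zeta|\le Ce^{-C_2m},\qquad\int_{\mathcal G}|\varphi(\zeta)|\,|d\zeta|\le e^{Cm\sqrt\ell}.
\end{equation}

Define
\[
F(u,z)=\frac1{2\pi i}\int_{\mathcal G}\varphi(\zeta)\,\frac{1-W(u,z)/W(\zeta,z)}{\zeta-u}\,d\zeta .
\]
The fraction is entire in $u$. Its modulus is at most $1+\max_{|u'-u|\le2}|W(u',z)/W(\zeta,z)|$, where we use the maximum principle if $|u-\zeta|<1$. Hence $F$ is holomorphic, and \eqref{W1} and \eqref{small} give \eqref{F1}.

The function $\varphi$ decays at both ends of the strip. For real $u$, Cauchy's formula and \eqref{small} therefore give $|F(u,z)-\varphi(u)|\le Ce^{-C_2m}|W(u,z)|$. By \eqref{W3}, this is at most $C(1\wedge|\omega|/m)$ when $u=\log(|\omega|/m)$ and $z=e^{-i\omega}$. Since $1/m\le h/q$, \eqref{F2} follows from \eqref{phi}.
\end{proof}

\subsection{Construction of the forecast}

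Let $s_1<\cdots<s_n$ be numbers in $(0,1)$ with sum $S_*$, and put $K=\lceil2+28/H\rceil$. Constants $C_\gamma$ depend on $H$ and on a number $\gamma\in(0,1/2)$.

\begin{lem}\label{lem:muntz}
On the circle $|s-H|=H/2$ there are continuous functions $\alpha_l(s)$ such that $E_s(u)=e^{-su}-\sum_l\alpha_l(s)e^{-s_lu}$ satisfies
\[
\int_\R|E_s(u)|^2\,(1\wedge e^{2Ku})\,du\le Ce^{-HS_*/7}.
\]
If $s_{l+1}-s_l\ge\gamma/n$ for all $l$, then $|\alpha_l(s)|\le e^{C_\gamma n}$.
\end{lem}

\begin{proof}
Let $\mathcal B(\zeta)=\prod_l(\zeta-s_l)/(\zeta+s_l)$. On the given circle,
\[
|\mathcal B(s)|^2=\prod_l\Big(1-\frac{4s_l\re s}{|s+s_l|^2}\Big)\le e^{-2HS_*/7}.
\]
Define
\[
E_s(u)=\frac1{2\pi i}\oint_{|\zeta|=K-1}\frac{\mathcal B(s)\mathcal B(\zeta)}{\zeta+s}\,e^{\zeta u}d\zeta .
\]
Since $\mathcal B(s)\mathcal B(-s)=1$, the residue theorem gives the stated form, with
\[
\alpha_l(s)=-\frac{\mathcal B(s)}{s-s_l}\operatorname*{Res}_{\zeta=-s_l}\mathcal B(\zeta),
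\]
extended by continuity if $s=s_l$. The Laplace transform of $E_s$ is $\mathcal B(s)\mathcal B(\zeta)/(\zeta+s)$, and $|\mathcal B|=1$ on the imaginary axis. Hence $\int_0^\infty|E_s|^2=|\mathcal B(s)|^2/(2\re s)$. On the contour, $|\mathcal B(\zeta)|\le e^{2S_*/(K-2)}\le e^{HS_*/14}$. Hence $|E_s(u)|\le2e^{-HS_*/14+(K-1)|u|}$ for $u\le0$. These two bounds prove the first claim.

Finally, $|\mathcal B(s)/(s-s_l)|\le2/H$. Under the separation condition, the residue has modulus at most $2^n(n/\gamma)^{n-1}/\{(l-1)!\,(n-l)!\}\le(4e/\gamma)^n$.
\end{proof}

The next proposition uses a group of assets $J_l$ to imitate one asset with exponent $s_l$, loading $b_1$ and no idiosyncratic noise. The number $\beta$ measures the error of this imitation.

\begin{prop}\label{prop:upper}
Consider a factor mfBm. Let $J_1,\ldots,J_n$ be disjoint subsets of $\{2,\ldots,d\}$, and let $w_j$ be real weights with $\sum_{j\in J_l}w_jb_j=b_1$ for every $l$. Put
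\[
\beta=\sum_l\sum_{j\in J_l}w_j^2(1-|b_j|^2)+\Big(\sum_l\sum_{j\in J_l}|w_j|\,|H_j-s_l|\Big)^2 .
\]
If $\beta>0$, assume also that $s_{l+1}-s_l\ge\gamma/n$, and that all $s_l$ and all $H_j$ with $j\in\bigcup_lJ_l$ lie in $[\gamma,1-\gamma]$. Then, for all $h\ge1$,
\[
R_h\le1-|b_1|^2+C\big\{S_*\,(\ell\wedge S_*)\big\}^{-H}+\beta e^{C_\gamma n}.
\]
\end{prop}

\begin{proof}
Let $m=\lfloor\sqrt{c_0S_*}\rfloor$, with $c_0\in(0,1)$ fixed below. If $m<m_0$, then $S_*\le C$, and the claim follows from $R_h\le1$. So let $m\ge m_0$.

\medskip\noindent\emph{Case 1: $\ell\le m^2$.} With $F$ from Lemma \ref{lem:F} and $g^\circ,r^\circ$ from Lemma \ref{lem:uni}, put
\[
\tilde F(u,z)=2F(u,z)+2-z^h-g^\circ(z).
\]
On the unit circle, $r^\circ-\tilde F=2\{\cos(h\omega)-1-F\}$. By \eqref{F1} and $h\le e^{m^2}$, we have $|\tilde F(u,z)|\le\exp(Cm^2+H|u|/4)$ on the unit disc. Cauchy's estimates give $|\partial_u^k\tilde F(0,z)|\le e^{Cm^2}\sqrt{k+1}\,(H/4)^k$. The Borel transform $\hat F(\zeta,z)=\sum_k\partial_u^k\tilde F(0,z)\zeta^{-k-1}$ is thus bounded by $e^{Cm^2}$ on $|\zeta|=H/2$, and $\tilde F(u,z)=(2\pi i)^{-1}\oint\hat F(\zeta,z)e^{\zeta u}d\zeta$ along this circle. Define
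\[
A_l(z)=\frac1{2\pi i}\oint_{|\zeta|=H/2}\hat F(\zeta,z)\,\alpha_l(H-\zeta)\,d\zeta .
\]
Then $A_l\in\mathcal H^\infty$. On the disc, and hence almost everywhere on the unit circle,
\begin{equation}\label{transfer}
\Big|e^{-Hu}\tilde F(u,z)-\sum_lA_l(z)e^{-s_lu}\Big|\le e^{Cm^2}\oint_{|\zeta|=H/2}|E_{H-\zeta}(u)|\,|d\zeta| .
\end{equation}

Let $\tau=m^{-4}$ and $G=G_\tau^K$. Choose
\[
r_1=Gr^\circ,\qquad r_j=-\frac{\kappa_1}{\kappa_j}\,w_j\,m^{s_l-H}GA_l\quad(j\in J_l),
\]
and $r_j=0$ for the remaining $j$. Since $G=1+O(z^h)$ at the origin, \eqref{G} shows that $r$ is admissible. For a factor mfBm,
\[
\V_\Omega(r)=\int_\R\Big|\sum_j\kappa_jr_j|\omega|^{-H_j}b_j\Big|^2\frac{d\omega}{|\omega|}+\sum_j(1-|b_j|^2)\kappa_j^2[r_j]_{H_j}^2 .
\]
With $u=\log(|\omega|/m)$, the vector under the integral is $Y_1+Y_2+Y_3$, where
\begin{align*}
Y_1&=2\kappa_1G\,\{\cos(h\omega)-1-F(u,z)\}\,|\omega|^{-H}b_1,\\
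Y_2&=\kappa_1m^{-H}G\,\Big\{e^{-Hu}\tilde F(u,z)-\sum_lA_l(z)e^{-s_lu}\Big\}b_1,\\
Y_3&=\kappa_1G\sum_lm^{s_l-H}A_l(z)\sum_{j\in J_l}w_j\big(|\omega|^{-s_l}-|\omega|^{-H_j}\big)b_j .
\end{align*}

Norms below are in $L^2(d\omega/|\omega|)$. By \eqref{F2}, $\|Y_1\|^2\le Ch^{2H}(m^2\ell)^{-H}$. By \eqref{G}, $|G|\le e^{Cm^2}(1\wedge e^{Ku})$. Thus \eqref{transfer} and Lemma \ref{lem:muntz} give $\|Y_2\|^2\le\exp(Cm^2-HS_*/7)$, with $C$ independent of $c_0$. Fix $c_0$ so small that this is at most $e^{-m^2}\le m^{-4}$. The idiosyncratic term with $j=1$ is at most $(1-|b_1|^2)(1+Cm^{-4})U_h$, by \eqref{G} and Lemma \ref{lem:uni}.

If $\beta=0$, then $Y_3$ and the other idiosyncratic terms vanish. If $\beta>0$, then $m|A_l|\le e^{C_\gamma n}$, because $m^2\le S_*\le n$. Moreover,
\[
\int_\R|G|^2\,(1+\log^2|\omega|)\max\big(|\omega|^{-2\gamma},|\omega|^{2\gamma-2}\big)\frac{d\omega}{|\omega|}\le C_\gamma(h/\tau)^2\le e^{C_\gamma n}.
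\]
Using the mean value theorem in the exponent for $Y_3$, we see that $\|Y_3\|^2$ and the idiosyncratic terms with $j\ge2$ sum to at most $\beta e^{C_\gamma n}$. Divide by $U_h\asymp h^{2H}$ and note that $m^{-4}\le(m^2\ell)^{-H}$ and $m^2\asymp S_*$. The claim follows from \eqref{adm}.

\medskip\noindent\emph{Case 2: $\ell>m^2$.} Put $h_0=\lfloor e^{m^2-1}\rfloor$, $P=\lceil h/h_0\rceil$ and $h'=\lceil h/P\rceil$. Then $h_0/2\le h'\le h_0$ and $h\le Ph'\le h(1+2/h_0)$. Since $V_h\le V_{Ph'}\le P^{2H}V_{h'}$, Lemma \ref{lem:uni}(i) gives
\[
R_h\le R_{h'}(1+Ch_0^{-c})\le R_{h'}+Cm^{-4}.
\]
Case 1 applies to $h'$, because $m^2-2\le\log(eh')\le m^2$. This completes the proof.
\end{proof}

\subsection{Proof of Proposition \ref{prop:two}}

The lower bound follows from Theorem \ref{th:lower} with $\eps_1=0$, since $S<2$ and $\Lambda\le2\log(e/\eps)$. For the upper bound, we may change the sign of $B^{(2)}$ so that $\Omega=(1-\eps)\one\one^\top+\eps I$. Constants may now depend on $H_2$. For $q\ge1$, take $f$ from Lemma \ref{lem:smooth} with $\nu=q$, and put
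\[
f_+(z)=f\big(\log(h(1-z))-i\pi/2\big),\qquad f_-(z)=\overline{f_+(\bar z)} .
\]
By \eqref{f2}, $|f_\pm(z)|\le e^{Cq}(1\wedge h|1-z|)$ on the disc, and $|f'|\le e^{Cq}$ on $|\im u|\le\pi$. For $0<\omega\le\pi$ we have $\log(h(1-z))-i\pi/2=\log(h\omega)+O(\omega)$. Hence \eqref{f1} gives
\begin{equation}\label{half}
|f_\pm(z)-(e^{ih\omega}-1)|\le C(1\wedge h|\omega|/q)+e^{Cq}|\omega|,\qquad0<\pm\omega\le\pi .
\end{equation}

Let $\delta=H-H_2$ and $\zeta=e^{-i\pi\delta/2}$, which is not real. Define
\[
A_1=\frac{\zeta f_--\bar\zeta f_+}{\zeta-\bar\zeta},\qquad A_2=\frac{f_+-f_-}{\zeta-\bar\zeta}\,(1-z)^{-\delta},
\]
and take the admissible filter $r_1=z^{-h}-1-A_1$, $r_2=-\kappa_1A_2/\kappa_2$. Then
\[
\V_\Omega(r)\le\kappa_1^2\big[e^{ih\omega}-1-A_1-|\omega|^\delta A_2\big]_H^2+\eps\kappa_1^2\big([r_1]_H^2+[\,|\omega|^\delta A_2]_H^2\big).
\]
For $0<\pm\omega\le\pi$ we have $|\omega|^\delta(1-z)^{-\delta}=\zeta^{\pm1}+O(|\omega|)$, and so $A_1+|\omega|^\delta A_2=f_\pm+O(e^{Cq}|\omega|)$. In this range, $|A_1|$ and $|\omega|^\delta|A_2|$ are at most $e^{Cq}(1\wedge h|\omega|)$. Everywhere, $|A_1|+|A_2|\le e^{Cq}h^{\delta_+}$, so the range $|\omega|>\pi$ contributes at most $e^{Cq}h^{2\delta_+}$. With \eqref{half}, we obtain
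\[
R_h\le Cq^{-2H}+e^{Cq}\big(h^{-2(H\wedge H_2)}+\eps\big).
\]
Take $q=c\,\{\ell\wedge\log(e/\eps)\}$ with $c$ small. If this number is below one, use $R_h\le1$ instead.\qed

\subsection{Proof of Theorem \ref{th:main}}

The lower bound is Theorem \ref{th:lower} with $\eps_1=\eps$ and $S\le d$. For the upper bound, use the factor mfBm with scalar loadings $b_j=\sqrt{1-\eps}$.

Suppose first that $\ell\le d$ or $\Lambda\le3d$. With $D'=d\wedge\Lambda$, we then have $\Psi(d)\le9D'(\ell\wedge D')$. Let $n=\lfloor(d-1)\wedge c\Lambda\rfloor$ with $c$ small. If $n=0$, then $\Psi(d)\le\Lambda^2\le C$, and there is nothing to prove. Otherwise $n\asymp D'$. Put $s_l=1/4+l/(2n)$, so that $S_*\asymp n$ and $\gamma=1/4$ is allowed. Give the exponent $s_l$ to a group $J_l$ of $M=\lfloor(d-1)/n\rfloor\ge d/(4n)$ assets, with weights $w_j=1/M$. Then
\[
\beta=n\eps/M\le4n^2e^{1-\Lambda}.
\]
For small $c$, we get $\beta e^{C_\gamma n}\le Ce^{-\Lambda/2}\le C\Psi(d)^{-H}$. Proposition \ref{prop:upper} gives the claim.

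Suppose next that $\ell>d$ and $\Lambda>3d$. Then $\Psi(d)\le2(\ell\wedge\Lambda)^2$ and $\log(e/\eps)=\Lambda-\log d\ge2\Lambda/3$. Take $H_2=H/2$, use only the first two components, and apply Proposition \ref{prop:two}.\qed

\subsection{Proof of Theorem \ref{th:given}}

Theorem \ref{th:lower} with $\eps_1=\eps=0$ gives the lower bound, since $\Psi(S)\le2(1+S)\ell$. The upper bound is trivial for $S\le3$. For $S>3$, take $b_j=1$ for all $j$, and let $s_1,\ldots,s_n$ be the distinct values among $H_2,\ldots,H_d$. Then $S_*\ge S-1\ge(1+S)/2$. Let $J_l$ consist of one asset with exponent $s_l$ and weight one. Proposition \ref{prop:upper} applies with $\beta=0$.\qed

\subsection{Proof of Theorem \ref{th:factor}}

Theorem \ref{th:lower} applies with $\eps_1=\bar\eps=1-|b_1|^2$ and $\eps=1-\bar b^2$. Here $\Lambda\asymp\log d$ and $\Psi(S)\le(\ell\wedge\Lambda)\Lambda$, which gives the lower bound.

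For the upper bound, let $n=\lfloor c\log d\rfloor$. Take $s_1,\ldots,s_n$ equispaced in a fixed compact interval inside the open interval on which the density is bounded below. Put
\[
J_l=\{2\le j\le d:\ |H_j-s_l|\le d^{-1/3}\},\qquad\Sigma_l=\sum_{j\in J_l}b_jb_j^\top .
\]
For large $d$ these sets are disjoint, and the conditions of Proposition \ref{prop:upper} on the exponents hold with a fixed $\gamma$ that does not depend on $c$.

By independence, $\E[\Sigma_l]\succeq c'd^{2/3}I$ for some $c'>0$. By Hoeffding's inequality, an entry of $\Sigma_l$ deviates from its mean by more than $d^{3/5}$ with probability at most $2\exp(-d^{1/5}/2)$. The Borel--Cantelli lemma shows that, almost surely, $\Sigma_l\succeq\frac12c'd^{2/3}I$ for all large $d$ and all $l$.

Take $w_j=b_j^\top\Sigma_l^{-1}b_1$ for $j\in J_l$. Then
\[
\sum_{j\in J_l}w_jb_j=b_1,\qquad\sum_{j\in J_l}w_j^2=b_1^\top\Sigma_l^{-1}b_1\le Cd^{-2/3},\qquad\sum_{j\in J_l}|w_j|\le Cd^{1/6}.
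\]
Hence $\beta\le Cn^2d^{-1/3}$, and $\beta e^{C_\gamma n}\le d^{-1/4}$ for small $c$ and large $d$. Since $S_*\asymp\log d$, Proposition \ref{prop:upper} gives the upper bound for all $h$.\qed

\end{document}
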